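# Paying for Precision Once: Approximately Optimal Algorithm Configuration Below the Worst-Case Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Procrastination and its successors find an $(\epsilon,\delta)$-optimal configuration among $n$ in time $\tilde O(n\,\mathrm{OPT}/(\epsilon^2\delta))$, and for each $\delta$ some problem requires this much time. We show that no single problem requires it at more than a few scales of $\delta$. On every problem, the bound for Structured Procrastination can be achieved with its factor $\epsilon^{-2}$ deleted, for all $\delta$ outside a set spanning $O(\log(n/\epsilon))$ octaves. If the user names $\delta$ when interrupting the search, time $\tilde O(\mathrm{OPT}/\delta)$ suffices outside roughly $\log_2(n/\epsilon^2)$ octaves, and this size is optimal. If the returned timeout may be random, time $\tilde O(n\,\mathrm{OPT}/(\epsilon\delta))$ suffices for every $\delta$, which is optimal up to a logarithmic factor when $\delta\le\epsilon$.

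## 1 Introduction

Algorithm configurators such as ParamILS [Hutter *et al.*, 2009] and SMAC [Hutter *et al.*, 2011] tune solvers effectively, but come with no bound on the time they need. Kleinberg *et al.* [2017] gave the first such bound. They seek a configuration whose mean runtime is at most $1+\epsilon$ times the best mean, $\mathrm{OPT}$, once a $\delta$ fraction of its runs may time out. Their main result (Theorem 4.4) says that Structured Procrastination returns one, with probability $1-\zeta$, if halted at any time

$$T\ \ge\ \frac{104}{\epsilon^2}\ln\Big(\frac{3\beta n}{\zeta\delta\epsilon^2}\Big)\sum_{i}\min\Big\{\frac1\delta,\frac1{\delta(i)}\Big\}\,\mathrm{OPT}.\tag{1}$$

Here $2^\beta$ is the ratio of the largest to the smallest possible runtime, and $\delta(i)$ is essentially the timeout rate that configuration $i$ needs in order to be competitive. They also prove a worst-case lower bound of $\Omega(n\,\mathrm{OPT}/(\epsilon^2\delta))$.

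Later work refined (1) in several ways. LeapsAndBounds [Weisz *et al.*, 2018] reduces the logarithm and adapts to low variance. CapsAndRuns [Weisz *et al.*, 2019] also adapts to gaps, and competes against the best capped mean. ImpatientCapsAndRuns [Weisz *et al.*, 2020] extends it to infinite pools. Structured Procrastination with Confidence (SPC) [Kleinberg *et al.*, 2019] is anytime and dismisses poor configurations early. All of these analyses charge a near-optimal configuration either $1/(\epsilon^2\delta)$ runs or $\epsilon^{-2}$ times a relative variance. That variance can be nearly $1/\delta$ at all scales at once (Example 2.2). Utilitarian configuration [Graham *et al.*, 2023] and AC-Band [Brandt *et al.*, 2023] pursue different objectives.

The lower bound builds a different problem for each $\delta$. An anytime procedure, however, faces one problem while $\delta$ decreases. This paper shows that on any one problem the factor $\epsilon^{-2}$ can be avoided at all but a few scales. Measure sets of $\delta$ in *octaves*, so that $[\delta/2,\delta]$ spans one octave. Our first procedure matches (1) up to a constant for every $\delta$, and achieves (1) *without the factor* $\epsilon^{-2}$ outside $O(\log(n/\epsilon))$ octaves. The definition of optimality is unchanged, and nothing is assumed about the runtime distributions. Our second procedure, whose answer may depend on $\delta$, removes the factor $n$ as well. It needs time $\tilde O(\mathrm{OPT}/\delta)$ outside $(1+\eta)\log_2(n(1+1/\epsilon)^2)$ octaves, for any fixed $\eta>0$. It also applies to infinite configuration spaces.

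The exceptional set depends on the problem and may contain the $\delta$ that a user cares about. We therefore also give two results that hold for every $\delta$. The first procedure needs only time $\tilde O(n\,\mathrm{OPT}/(\epsilon\delta))$ if the definition is relaxed to allow a random timeout, with the same limits on mean runtime and timeout probability. It attains this rate under the original definition if runtimes carry a fixed amount of multiplicative Pareto noise.

The underlying idea is a dichotomy. Once a configuration has been run often enough to reveal its slow instances, its lower confidence bound approaches the target $(1+\epsilon)\mathrm{OPT}$ at a square-root rate. So if an optimistic search keeps favoring a suboptimal configuration, the distance from its lower bound to the target must shrink geometrically. That distance can halve only $\log_2(1+1/\epsilon)$ times during the whole search.

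Several of our tools come from statistics and the bandit literature. Our confidence bound uses soft truncation in the manner of Catoni [2012], with doubling time budgets as in LeapsAndBounds. Our second procedure uses the brackets of Hyperband [Li *et al.*, 2018], which build on successive halving [Karnin *et al.*, 2013]. Katz-Samuels and Jamieson [2020] showed that finding a good arm can be much cheaper than verifying it. Our result on random timeouts parallels the finding of Bousquet and Zhivotovskiy [2021] that the gain from abstaining can cancel a variance term.

The closest earlier work is SPC. Our first procedure takes its scheduling and output rules from SPC and its predecessor: work on the smallest lower bound, and return the most explored configuration. What is new is a two-sided description of the confidence bound, an inequality limiting how fast its cost grows, and an amortized analysis across scales. We compete against $\mathrm{OPT}$, as (1) does, and do not claim the capped benchmark or the low-variance savings of CapsAndRuns. Our constants are large and unoptimized.

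Section 2 states the problem and Section 3 develops the tools. Sections 4 and 5 treat few and many configurations. Section 6 proves lower bounds, and Section 7 treats noisy runtimes.

## 2 Problem Statement

A problem is a tuple $(N,\Gamma,R,\kappa_0)$. Configuration $i\in N$ takes time $R(i,j)\in[\kappa_0,\infty]$ on an instance $j\sim\Gamma$, which includes any random seed. The constant $\kappa_0>0$ is known. A procedure may run $i$ on $j$ with a cap $\theta$, paying and observing $\min\{R(i,j),\theta\}$ and seeing whether the run finished. It learns about instances in no other way, and its time is the sum of its payments. We need no global runtime limit. If a limit $\bar\kappa=2^\beta\kappa_0$ is imposed, read $R$ as truncated at $\bar\kappa$.

Let $S_i(t)=\Pr_j[R(i,j)>t]$. The first two moments of the capped runtime are

$$R_\theta(i)=\int_0^\theta S_i(t)\,dt,\qquad V_\theta(i)=\int_0^\theta 2t\,S_i(t)\,dt .$$

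Write $R(i)=R_\infty(i)$. Except in Section 5, $|N|=n$ and $\mathrm{OPT}=\min_iR(i)<\infty$. Throughout, $\epsilon,\delta,\zeta,\eta\in(0,1]$ and $\tau_k=2^k\kappa_0$. The letter $C$ denotes a sufficiently large universal constant.

**Definition 2.1** [Kleinberg *et al.*, 2017] *Configuration $i$ is $(\epsilon,\delta)$-optimal if some cap $\theta$ has $R_\theta(i)\le(1+\epsilon)\mathrm{OPT}$ and $S_i(\theta)\le\delta$. If no cap does, $i$ is $(\epsilon,\delta)$-suboptimal.*

For a target $x>0$, let $\delta_x(i)=\inf\{S_i(\theta):R_\theta(i)\le x\}$, which is nonincreasing in $x$. If $R(i)\le x$ then $\delta_x(i)=0$. Otherwise a unique $\theta_x$ has $R_{\theta_x}(i)=x$, and $\delta_x(i)=S_i(\theta_x)>0$. With $x=(1+\epsilon)\mathrm{OPT}$, configuration $i$ is $(\epsilon,\delta)$-optimal exactly when $\delta_x(i)\le\delta$. For this $x$, put

$$W(\delta)=\sum_{i\in N}\min\{1/\delta,\ 1/\delta_x(i)\}.$$

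The quantity $\delta(i)$ in (1) is a tail probability at a cap above $\theta_x$, so $W(\delta)$ is at most the sum in (1).

A set $E\subseteq(0,1]$ *spans $w$ octaves* if $\{\log_2(1/\delta):\delta\in E\}$ has Lebesgue measure $w$.

**Example 2.2** *Let $\kappa_0=1$. Half of the configurations have $S_i(t)=1/t$ for $1\le t<2^\beta$ and always finish by time $2^\beta$. Each of the others follows the same tail up to some time $2^k\le 2^\beta$ and never finishes the remaining instances, so it is $(\epsilon,\delta)$-optimal exactly when $\delta\ge2^{-k}$. For every small $\delta\ge2^{-\beta}$, the first half have relative variance $\Omega(1/(\delta\beta^2))$ at the cap $1/\delta$. Even a bound that charges variance divided by $\epsilon^2$ is therefore $\Omega(n\,\mathrm{OPT}/(\epsilon^2\delta\beta^2))$ throughout this range. If $\beta=\lceil\log_2^2(n/\epsilon)\rceil$, Theorems 4.3 and 5.2 improve on this by factors of $\epsilon^{-2}$ and $n\epsilon^{-2}$, up to logarithms, on all but a vanishing fraction of these octaves.*

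## 3 Runtime of Lower Confidence Bounds

We first quantify the cost of showing that $R(i)>y$. For $y\ge0$ define

$$g_i(y)=\sup_{\theta>0}\frac{(R_\theta(i)-y)_+}{\sqrt{V_\theta(i)}},\qquad m_i(y)=\frac1{g_i(y)^2},\qquad h_i(y)=y\,m_i(y).$$

Informally, $m_i(y)$ is the number of runs needed and $h_i(y)$ is the time they take.

By Cauchy–Schwarz, with equality at $\theta=\kappa_0$, we have $g_i(0)=1$. The function $g_i$ is nonincreasing, and positive exactly when $y<R(i)$. The supremum can be restricted to $\theta\ge\kappa_0$, so $g_i$ is $1/\kappa_0$-Lipschitz. Hence $m_i\ge1$, and $h_i$ is an increasing bijection from $[0,R(i))$ onto $[0,\infty)$ that is infinite for $y\ge R(i)$.

The following inequality is the dichotomy described in the introduction.

**Lemma 3.1** *If $0\le y'\le y<x$, then*

$$m_i(y)\le\Big(\frac{x-y'}{x-y}\Big)^2\max\Big\{m_i(y'),\ \frac1{\delta_x(i)}\Big\}.$$

**Proof:** Assume the right side is finite, and drop the index $i$. Let $p=\delta_x(i)>0$ and take any $r$ with $0<r<\min\{g(y'),\sqrt p\}$. Some $\theta>0$ satisfies $R_\theta-r\sqrt{V_\theta}\ge y'$.

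For $0<t<\theta_x$ we have $V_t\ge t^2p$. The locally absolutely continuous function $R_t-r\sqrt{V_t}$ therefore has derivative $S(t)(1-rt/\sqrt{V_t})\ge0$ almost everywhere on this interval. So we may assume $\theta\ge\theta_x$, which gives $R_\theta\ge x$. Then

$$g(y)\ge\frac{R_\theta-y}{R_\theta-y'}\cdot\frac{R_\theta-y'}{\sqrt{V_\theta}}\ge\frac{x-y}{x-y'}\,r .$$

Letting $r$ increase to its upper limit completes the proof. ∎

Taking $y'=0$, $y=\mathrm{OPT}$ and $x=(1+\epsilon)\mathrm{OPT}$ gives the familiar worst-case estimate

$$m_i(\mathrm{OPT})\le\frac{4}{\epsilon^2\,\delta_x(i)}.\tag{2}$$

Our gains come from taking $y'>0$.

To compute confidence bounds we use another expression for $m_i$. Let $f_\theta(t)=\int_0^t(1-u/\theta)_+\,du$ and $F_\theta(i)=\mathrm E_j\,f_\theta(R(i,j))$. Thus $F_\theta(i)$ is the mean runtime under a cap drawn uniformly from $[0,\theta]$. It is nondecreasing in $\theta$, while $F_\theta(i)/\theta$ is nonincreasing. Direct integration gives

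$$\tfrac12\min\{t,\theta\}\le f_\theta(t)\le\min\{t,\theta/2\},\qquad f_{2\theta}(t)-f_\theta(t)\ge\frac{\min\{t,\theta\}^2}{4\theta}.\tag{3}$$

Since $R_c(i)-V_c(i)/(2\theta)=\int_0^c(1-t/\theta)S_i(t)\,dt$, the maximum of this expression over $c$ is $F_\theta(i)$. Substituting this and optimizing over $\theta$ for each fixed $c$ yields

$$\sup_{\theta>0}\frac{(F_\theta(i)-y)_+}{\theta}=\frac1{2m_i(y)}.\tag{4}$$

For an integer level $k\ge0$ and a number $L\ge1$, the subroutine $\mathrm{Probe}(i,k,L)$ runs $i$ on fresh instances with cap $\tau_k$. It stops after the first run that brings its total time to at least $32L\tau_k$. Let $\nu$ be the number of runs, let $a=L/\nu$, and let $\hat F_\theta$ be the average of $f_\theta$ over the observed times. The probe returns

$$B=\max_{\theta\in\{\tau_0,\dots,\tau_k\}}\big(\hat F_\theta-8a\theta\big).$$

It takes time at most $33L\tau_k$. At level $0$ we have $\hat F_{\kappa_0}=\kappa_0/2$ and $a\le1/32$, so $B\ge\kappa_0/4$. Call the probe *accurate* if $\tau_k/20\le h_i(B)\le10\tau_k$.

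**Lemma 3.2** *A probe is accurate with probability at least $1-2(k+1)e^{-L}$.*

**Proof:** Write $\tau=\tau_k$. For $\theta\le\tau$, capping a runtime at $\tau$ does not change its value under $f_\theta$. By (3), both $f_{2\theta}-f_\theta$ and $f_\theta-f_{\theta/2}$ are at least $f_\theta^2/(4\theta)$. Let $Y=f_\theta(R(i,j))/(4\theta)\in[0,1/8]$. From $e^{\pm Y}\le1\pm Y+Y^2$ we get

$$\mathrm E\,e^{Y}\le e^{F_{2\theta}/(4\theta)},\qquad \mathrm E\,e^{-Y}\le e^{-F_{\theta/2}/(4\theta)}.$$

Ville's inequality [1939] says that a nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$. Apply it to the running products of $e^{Y-F_{2\theta}/(4\theta)}$ and of $e^{F_{\theta/2}/(4\theta)-Y}$. With the stated probability, every grid value $\theta$ satisfies

$$F_{\theta/2}-4a\theta\le\hat F_\theta\le F_{2\theta}+4a\theta.\tag{5}$$

Assume (5). The average observed time lies in $[32a\tau,33a\tau]$. By (3), $\hat F_\tau\ge16a\tau$ and every $\hat F_\theta\le33a\tau$. Hence $8a\tau\le B\le33a\tau$.

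At the maximizing $\theta$, (5) gives $F_{2\theta}-B\ge4a\theta$. By (4), $m_i(B)\le1/(4a)$, and so $h_i(B)\le10\tau$.

For the other direction, we show that $(F_\phi-B)/\phi\le74a$ for all $\phi>0$.

- If $\kappa_0/4\le\phi\le\tau/2$, choose a grid value $\theta\in[2\phi,4\phi]$. Then $F_\phi\le F_{\theta/2}\le B+12a\theta\le B+48a\phi$.
- If $\phi>\tau/2$, then $F_\phi/\phi\le2F_{\tau/2}/\tau\le2(\hat F_\tau+4a\tau)/\tau\le74a$.
- If $\phi<\kappa_0/4$, the ratio equals $1/2-B/\phi$, which is at most its value at $\kappa_0/4$.

By (4), $m_i(B)\ge1/(148a)$, and so $h_i(B)\ge8\tau/148\ge\tau/20$. ∎

Our last tool is a form of the rising sun lemma [Riesz, 1932]. Let $D:\mathbb R\to[0,\Delta]$ be nondecreasing and let $\alpha>0$. Call $z$ *left $\alpha$-steep* for $D$ if $D(z)-D(v)>\alpha(z-v)$ for some $v<z$. Call it *right $\alpha$-steep* if $D(v)-D(z)>\alpha(v-z)$ for some $v>z$.

**Lemma 3.3** *The left $\alpha$-steep points have measure at most $\Delta/\alpha$, and so do the right $\alpha$-steep points.*

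**Proof:** Let $H(z)=\inf_{v\le z}\{D(v)+\alpha(z-v)\}$. Then $0\le H\le D$, and for $t>0$,

$$\min\{H(z)+\alpha t,\ D(z)\}\le H(z+t)\le H(z)+\alpha t.$$

So $H$ is nondecreasing and Lipschitz, and $\int H'\le\Delta$. At a left steep point $H(z)<D(z)$, so the right derivative of $H$ there is $\alpha$. This proves the first claim. For the second, apply the first to $z\mapsto\Delta-D(-z)$. ∎

## 4 The Case of Few Configurations

Algorithm 1 repeatedly doubles the budget of the configuration with the smallest lower bound. It is told neither $\epsilon$ nor $\delta$.

```
Algorithm 1: Optimistic probing (few configurations)
require: set N of n configurations; ζ; κ0

L_k := ln(4n(k+1)^3 / ζ) for k = 0, 1, 2, ...
for i in N:
    k_i := 0;  B_i := Probe(i, 0, L_0)
repeat
    i := a configuration with the smallest B_i
    B_i := max{B_i, Probe(i, k_i + 1, L_{k_i + 1})}
    k_i := k_i + 1
until interrupted (an unfinished probe is discarded)
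return i* := a configuration with the largest k_i,  y := min_i B_i
```

**Definition 4.1** *An execution is* clean *if all its probes are accurate.*

By Lemma 3.2, an execution fails to be clean with probability at most $\sum_{k\ge0}\zeta/(2(k+1)^2)<\zeta$. Put

$$M(y)=\max_i m_i(y),\qquad \Lambda=\ln\Big(\frac{4n}\zeta\log_2\frac{4\,\mathrm{OPT}}{\kappa_0\epsilon\delta}\Big).$$

When $\mathrm{OPT}\le2^\beta\kappa_0$ with $\beta\ge1$, $\Lambda$ is at most a constant times the logarithm in (1).

**Lemma 4.2** *Suppose a clean execution is halted at time $T$, after initialization, and returns $(i^*,y)$. Then $y<\mathrm{OPT}$ and $M(y)\le400\,m_{i^*}(y)$. If also $m_{i^*}(y)\le4/(\epsilon^2\delta)$, then*

$$T=O\Big(\Lambda\,\mathrm{OPT}\sum_im_i(y)\Big).$$

**Proof:** We claim that every $i$ satisfies

$$\tau_{k_i}/40\le h_i(y)\le10\tau_{k_i}.\tag{6}$$

The upper bound holds because $y\le B_i$. If $k_i=0$, the lower bound follows from $h_i(y)\ge y\ge\kappa_0/4$. Otherwise, consider the moment when $i$ was chosen for its probe at level $k_i$. Its bound was then the minimum and satisfied $h_i(B_i)\ge\tau_{k_i-1}/20$. The minimum never decreases, so (6) follows.

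By (6), every $h_i(y)$ is finite, so $y<\mathrm{OPT}$. Also $h_i(y)\le10\tau_{k_{i^*}}\le400h_{i^*}(y)$, which bounds $M(y)$.

Let $L=L_{k_{i^*}+1}$. The time spent on $i$, including any unfinished probe, is at most $132L\tau_{k_i}\le5280L\,\mathrm{OPT}\,m_i(y)$. Under the last hypothesis, $\tau_{k_{i^*}}\le160\,\mathrm{OPT}/(\epsilon^2\delta)$, so $L=O(\Lambda)$. ∎

We can now state the main result for this setting.

**Theorem 4.3** *For every problem and all $\epsilon$ and $\eta$ there are deterministic sets $E$ and $E_\eta$, spanning at most*

$$8\log_2(1+1/\epsilon)+4\log_2n\qquad\text{and}\qquad2(1+\eta)\log_2(1+1/\epsilon)$$

*octaves respectively, such that the following holds. In every clean execution, and hence with probability at least $1-\zeta$ for all $\epsilon,\eta,\delta,T$ simultaneously, Algorithm 1 halted at time $T$ returns an $(\epsilon,\delta)$-optimal configuration whenever one of these conditions is met:*

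*(a) $T\ge C\Lambda\,\mathrm{OPT}\sum_i\min\{1/(\epsilon^2\delta),\ m_i(\mathrm{OPT})\}$;*

*(b) $\delta\notin E_\eta$ and $T\ge C^{1/\eta}\Lambda\,\mathrm{OPT}\,n/\delta$;*

*(c) $\delta\notin E$ and $T\ge C\Lambda\,\mathrm{OPT}\,W(\delta)$.*

By (2), the sum in (a) is at most $4W(\delta)/\epsilon^2$, so (a) recovers (1) up to a constant. It also charges an $(\epsilon_i,\delta_i)$-suboptimal configuration at most $4/(\epsilon_i^2\delta_i)$ for any $\epsilon_i\le1$, as the bound for SPC does. Part (c) is (1) with $\epsilon^{-2}$ deleted.

**Proof:** Each threshold exceeds the initialization time, which is at most $33nL_0\kappa_0$. Suppose the returned $i^*$ is $(\epsilon,\delta)$-suboptimal. By (2), $m_{i^*}(y)\le4/(\epsilon^2\delta)$, so Lemma 4.2 applies. To show that $T$ is below each threshold, it suffices to bound $\sum_im_i(y)$.

For (a), each $m_i(y)$ is at most $m_i(\mathrm{OPT})$ and at most $M(y)\le1600/(\epsilon^2\delta)$.

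For the other parts, let $x=(1+\epsilon)\mathrm{OPT}$, $z=\log_2(1/\delta)$ and $z_i=\log_2(1/\delta_x(i))\in[0,\infty]$. Thus $z_{i^*}<z$. For $v\ge0$, let $\lambda(v)$ be the largest number with $M(\lambda(v))\le2^v$. It exists by continuity and is less than $\mathrm{OPT}$. Set $\lambda(v)=0$ for $v<0$, and define

$$D(v)=2\log_2\frac{x}{x-\lambda(v)}.$$

This function depends only on the problem and $\epsilon$. It is nondecreasing, with values in $[0,2\log_2(1+1/\epsilon)]$. Lemma 3.1 gives

$$m_i(\lambda(u))\le2^{D(u)-D(v)+v}\qquad\text{whenever }z_i\le v\le u.\tag{7}$$

For (b), let $\alpha=1/(1+\eta)$, so that $1-\alpha\ge\eta/2$. Let $E_\eta$ consist of those $\delta$ for which $z$ is right $\alpha$-steep for $D$. Lemma 3.3 gives the stated size. Take $\delta\notin E_\eta$ and let $u=\log_2M(y)$, so that $y\le\lambda(u)$. If $u>z$, then Lemma 4.2 and (7) with $v=z$ give

$$2^u\le400\,m_{i^*}(y)\le2^{9+\alpha(u-z)+z}.$$

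Hence $u\le z+18/\eta$ in all cases, and $\sum_im_i(y)\le2^{18/\eta}n/\delta$.

For (c), let $G(v)=|\{i:z_i\ge v\}|$. An optimal configuration has $z_i=\infty$, so $\log_2(n/G)$ is nondecreasing with values in $[0,\log_2n]$. Let $E$ consist of those $\delta$ for which $z$ is left or right $\frac12$-steep for $D$, or left $\frac14$-steep for $\log_2(n/G)$. Lemma 3.3 again gives the stated size.

Take $\delta\notin E$. The argument for (b) with $\eta=1$ shows that $y\le\lambda(z+18)$. So each of the $G(z)$ configurations with $z_i\ge z$ has $m_i(y)\le2^{18}/\delta$.

If $z_i<z$, then $D(z+18)-D(z_i)\le(z+18-z_i)/2$, because $z$ is steep on neither side. By (7),

$$m_i(y)\le2^{9}\,2^{-(z-z_i)/2}/\delta .$$

For each integer $\ell\ge1$, at most $G(z-\ell)\le2^{\ell/4}G(z)$ configurations have $z-z_i\in(\ell-1,\ell]$. Therefore

$$\sum_im_i(y)\le\frac{G(z)}\delta\Big(2^{18}+2^9\sum_{\ell\ge1}2^{\ell/4-(\ell-1)/2}\Big)\le2^{19}\,\frac{G(z)}{\delta}\le2^{19}W(\delta).\qquad∎$$

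Definition 2.1 insists on a fixed cap. If the cap may instead be drawn afresh for each run, the same execution saves a factor $1/\epsilon$ with no exceptional set.

**Theorem 4.4** *For any $\epsilon$ and $\delta$, suppose a clean execution of Algorithm 1 is halted at a time $T\ge C\Lambda\,n\,\mathrm{OPT}/(\epsilon\delta)$. Run $i^*$ with a cap drawn uniformly from $[0,\theta]$, where $\theta=2(1+\epsilon)y/\delta$. Then its mean runtime is at most $(1+\epsilon)\mathrm{OPT}$ and its timeout probability is at most $\delta$.*

**Proof:** If $F_\theta(i^*)>(1+\epsilon)y$, then (4) gives $m_{i^*}(y)\le\theta/(2\epsilon y)\le2/(\epsilon\delta)$. Lemma 4.2 then gives $T=O(\Lambda n\,\mathrm{OPT}/(\epsilon\delta))$, a contradiction for large $C$. So the mean runtime satisfies $F_\theta(i^*)\le(1+\epsilon)y<(1+\epsilon)\mathrm{OPT}$. By (3), the timeout probability is $R_\theta(i^*)/\theta\le2F_\theta(i^*)/\theta\le\delta$. ∎

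When $\delta>2\epsilon$, apply the theorem with both parameters equal to $\delta/2$, and replace the cap by zero with probability $\delta/2$. The mean is then at most $\mathrm{OPT}$ and the timeout probability is at most $\delta$. With random caps, time $O(\Lambda n\,\mathrm{OPT}/(\delta\max\{\epsilon,\delta\}))$ therefore always suffices.

## 5 The Case of Many Configurations

Now let configurations be sampled from a distribution $\Pi$ on an arbitrary space $N$. For $\gamma\in(0,1]$, let $\mathrm{OPT}_\gamma$ be the least value with $\Pi(R(i)\le\mathrm{OPT}_\gamma)\ge\gamma$, and assume it is finite. In this section $\mathrm{OPT}_\gamma$ replaces $\mathrm{OPT}$ in Definition 2.1. Taking $\Pi$ uniform and $\gamma=1/n$ recovers the finite problem exactly.

We show that the cost of finding a rare good configuration can be amortized together with the cost of precision. Algorithm 2 runs brackets of successive halving on the probe values. It probes each finalist at two levels and extrapolates from the two lower bounds to a target that the finalist provably meets. The search uses none of $\epsilon$, $\gamma$ or $\delta$. Only the final choice among its records uses $\delta$.

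```
Algorithm 2: Bracketed probing (many configurations)
require: sampler for Π; η; ζ; κ0

k0 := ⌈48/η⌉;  ω := 2^((k0 − 11)/2);  s := ⌈2 ln(4/ζ)⌉
for K = k0, k0 + 1, ... until interrupted:        // phase K
    L := 2K + ln(s/ζ)
    for ℓ = 0, ..., K:                            // bracket ℓ
        Q := a list of s·2^ℓ independent draws from Π
        for r = ℓ, ℓ − 1, ..., 1:                 // round r
            call Probe(i, K − r, L) for each entry i of Q
            keep the s·2^(r+16) entries with the smallest results
                (all entries, if there are fewer)
        for each entry i of Q:
            B := Probe(i, K, L);  B' := Probe(i, K − k0, L)
            U := B + (B − B')/ω;  q := U / τ_{K − k0}
            record (i, U, q)
given δ: among records with q ≤ δ, return the i of one with least U
```

Phase $K$ makes at most $s(K+2)2^{K+1}$ probes. By Lemma 3.2, each is inaccurate with conditional probability at most $2(K+1)e^{-2K}\zeta/s$. Summing over $K\ge48$ shows that the execution is clean with probability at least $1-\zeta/2$.

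**Lemma 5.1** *In a clean execution, every record $(i,U,q)$ satisfies $\delta_U(i)\le q$.*

**Proof:** Accuracy gives $0<B'<B<U$ and $m_i(B)\ge\tau_K/(20B)$. We apply Lemma 3.1 with $x=U$ and $y=B$.

If $B'<B/2$, take $y'=0$. Since $U/(U-B)\le3\omega$, we obtain $m_i(B)\le9\omega^2/\delta_U(i)$.

If $B'\ge B/2$, take $y'=B'$, for which $(U-B')/(U-B)=\omega+1\le2\omega$. By accuracy,

$$4\omega^2m_i(B')\le80\,\omega^2\tau_{K-k_0}/B<\tau_K/(20B)\le m_i(B).$$

So the maximum in Lemma 3.1 must be its second term, and $m_i(B)\le4\omega^2/\delta_U(i)$.

In both cases, $\delta_U(i)\le180\,\omega^2B/\tau_K\le B/\tau_{K-k_0}\le q$. ∎

**Theorem 5.2** *For every problem and all $\epsilon,\gamma,\eta$ there is a deterministic set $E$ spanning at most*

$$(1+\eta)\log_2\frac{(1+1/\epsilon)^2}{\gamma}$$

*octaves such that the following holds for each $\delta\notin E$. With probability at least $1-\zeta$, Algorithm 2 answers $\delta$ with an $(\epsilon,\delta)$-optimal configuration at every time*

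$$T\ge C^{1/\eta}\,\frac{\mathrm{OPT}_\gamma}{\delta}\,\ln^4\Big(\frac{4\,\mathrm{OPT}_\gamma}{\kappa_0\delta\zeta}\Big).$$

**Proof:** Let $x=(1+\epsilon)\mathrm{OPT}_\gamma$ and $\alpha=1/(1+\eta)$, so that $(1-\alpha)k_0\ge24$. By Lemma 5.1, in a clean execution it suffices to produce one record with $U\le x$ and $q\le\delta$. Every later answer $i$ then has $\delta_x(i)\le\delta$.

*The exceptional set.* For real $k$, let $b_i(k)=h_i^{-1}(2^k\kappa_0)$. This increases with $k$ and is less than $R(i)$. An accurate probe at level $k$ returns a value in $[b_i(k-5),b_i(k+5)]$. Define

$$\Phi(k)=\sup_{0\le y<x}\ (x-y)^2\,\Pi\big(b_i(k)\le y\big).$$

This function is nonincreasing and at most $x^2$. Taking $y=\mathrm{OPT}_\gamma$ shows that it is at least $\gamma\epsilon^2\mathrm{OPT}_\gamma^2$. Let

$$z=\log_2\frac{x}{\kappa_0\delta}+k_0+6,$$

and let $E$ consist of those $\delta$ for which $z$ is left $\alpha$-steep for $\log_2(x^2/\Phi)$. Lemma 3.3 gives the stated size.

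Fix $\delta\notin E$, so that $\Phi(k)\le2^{\alpha(z-k)}\Phi(z)$ for all $k\le z$. We examine phase $K=\lfloor z\rfloor-5$, which satisfies $K\ge k_0$ and $x/\delta\le\tau_{K-k_0}\le2x/\delta$.

Choose $y\in[0,x)$ such that $d^2P\ge\Phi(z)/2$, where

$$d=x-y,\qquad \mathcal A=\{i:b_i(z)\le y\},\qquad P=\Pi(\mathcal A).$$

Since $z<K+6$, for all $r\ge0$ and $c\ge1$ we have

$$\Pi\big(b_i(K-r-5)\le x-cd\big)\le\frac{\Phi(K-r-5)}{c^2d^2}\le\frac{2^{12+\alpha r}P}{c^2}.\tag{8}$$

(If $x-cd<0$, the left side is zero.)

*A suitable bracket exists.* Because $b_i(-1)\le\kappa_0/2\le x/2$ for all $i$, we have $\Phi(-1)\ge x^2/4$. Hence $P\ge\Phi(z)/(2x^2)\ge2^{-\alpha(z+1)-3}$. It follows that $\ell=\lceil\log_2(1/P)\rceil\le\alpha K+11\le K$. So phase $K$ runs bracket $\ell$, and $1\le2^\ell P<2$.

*Members of $\mathcal A$ survive.* Call a draw in this bracket a *rival in round $r$* if $b_i(K-r-5)\le y$. By (8) with $c=1$, the number of rivals is binomial with mean at most $s2^{r+13}$. A binomial variable with mean at most $t/8$ reaches $t$ with probability at most $(e/8)^t\le2^{-t}$. So, except with probability $2^{-s}$, every round $r$ has fewer than $s2^{r+16}$ rivals.

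In a clean execution, only rivals can obtain a result at most $y$. Every member of $\mathcal A$ obtains such a result, since $K+5\le z$. Thus no member of $\mathcal A$ is discarded.

*Some survivor yields a good record.* Call $i\in\mathcal A$ *settled* if $b_i(K-k_0-5)>x-\omega d$. By (8) with $r=k_0$ and $c=\omega$, the unsettled members have mass at most $2^{23-(1-\alpha)k_0}P\le P/2$. So the bracket contains a settled draw, except with probability $e^{-s/2}$.

The final probes of that draw give $B\le y$ and $B'>x-\omega d$. Therefore

$$U\le y+\frac{y-x+\omega d}{\omega}\le x,\qquad q\le\frac{x}{\tau_{K-k_0}}\le\delta .$$

The total failure probability is at most $\zeta/2+2^{-s}+e^{-s/2}\le\zeta$.

*Time.* Round $r$ makes at most $s2^{r+17}$ probes, each costing at most $33L\tau_K2^{-r}$. Each bracket has at most $s2^{17}$ finalists. All phases up to $K$ therefore take time $O(K^2sL\tau_K)$. Substituting $\tau_K\le2^{k_0+1}x/\delta$ gives the bound. ∎

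For $n$ configurations, Theorem 5.2 replaces $\tilde O(n\,\mathrm{OPT}/(\epsilon^2\delta))$ by $\tilde O(\mathrm{OPT}/\delta)$ outside $E$. The proof also covers exceptional $\delta$. If $E$ spans $w$ octaves, then some $\delta'\in[2^{-w-1}\delta,\delta]$ is not exceptional, and a good record for $\delta'$ serves for $\delta$. So for fixed $\eta$, every $\delta$ is answered in time $\tilde O\big((\epsilon^2\gamma)^{-1-\eta}\,\mathrm{OPT}_\gamma/\delta\big)$, which is close to the usual worst-case bound.

## 6 Near-Optimality of the Guarantees

We now show that the exceptional sets cannot be much smaller, and that the rate for random caps is tight. We use two-point distributions like those in Theorem 6.1 of Kleinberg *et al.* [2017], with different parameters.

Fix $p,\xi\in(0,1/2]$. In problem $\mathcal P_\ell$, for $\ell\in\{1,\dots,n\}$, all runtimes are independent and equal either $1$ or $1+1/p$. The larger value has probability $p(1-\xi)$ for configuration $\ell$ and probability $p$ for the others. Thus $\mathrm{OPT}=2-\xi$, and the other means equal $2$.

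**Lemma 6.1** *For any procedure halted at time $T$, the probability that it returns $\ell$ on $\mathcal P_\ell$, averaged over $\ell$, is at most $1/n+\sqrt{2p\xi^2T/n}$.*

**Proof:** A run shorter than one time unit carries no information. Reveal $R(i,j)$ as soon as a run of $i$ on $j$ has lasted one unit. At most $T$ values are revealed.

Let $\mathcal P_0$ be the problem in which every configuration uses $p$. Under $\mathcal P_0$, let $\nu_\ell$ be the expected number of values revealed for $\ell$, and let $\pi_\ell$ be the probability of returning $\ell$. With $p'=p(1-\xi)$, the KL divergence of Bernoulli($p$) from Bernoulli($p'$) is at most $(p-p')^2/(p'(1-p'))\le4p\xi^2$. By the chain rule and Pinsker's inequality, the procedure returns $\ell$ on $\mathcal P_\ell$ with probability at most $\pi_\ell+\sqrt{2p\xi^2\nu_\ell}$. Now average over $\ell$, using $\sum\pi_\ell\le1$, $\sum\nu_\ell\le T$ and concavity. ∎

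**Theorem 6.2** *Let $n\ge4$, and consider any procedure, even one told $\epsilon$ and $\delta$ in advance.*

*(a) Let $\epsilon\le1/6$ and $A\ge1$. Say that the procedure* misses *$\delta$ if, halted at time $A\cdot\mathrm{OPT}/\delta$, it returns an $(\epsilon,\delta)$-optimal configuration with probability below $1/2$. On some problem with $n$ configurations, the missed values $\delta\ge\epsilon^2/n$ span at least $(1-2/n)\log_2(n/(A\epsilon^2))-11$ octaves.*

*(b) Let $\bar\epsilon=\max\{\epsilon,\delta\}\le1/14$. In the worst case, time $\Omega(n\,\mathrm{OPT}/(\delta\bar\epsilon))$ is needed to return, with probability $1/2$, a configuration that has mean at most $(1+\epsilon)\mathrm{OPT}$ and timeout probability at most $\delta$ under some random cap independent of the instance.*

**Proof:** For (a), take $p=1/2$ and $\xi=3\epsilon$. When $\delta<1/2$, a configuration other than $\ell$ needs a cap of at least $3$, and then has mean $2>(1+\epsilon)(2-3\epsilon)$. So only $\ell$ is $(\epsilon,\delta)$-optimal.

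Let $\delta_0=72A\epsilon^2/n$. We may assume $\delta_0<1/2$, since otherwise the claim is trivial. By Lemma 6.1 and Markov's inequality, each $\delta\in[\delta_0,1/2)$ is missed on at least a $1-2/n-\sqrt{\delta_0/\delta}$ fraction of the problems. Integrating with respect to $\log_2\delta$, the average problem has at least

$$(1-2/n)\log_2\frac1{2\delta_0}-\frac2{\ln2}$$

missed octaves. This implies (a).

For (b), take $p=\delta/(2\bar\epsilon)$ and $\xi=7\bar\epsilon$. For $i\ne\ell$ and any $\theta$, we have $2-R_\theta(i)=\int_\theta^\infty S_i\le(2/p)S_i(\theta)$. Averaging over a random cap with timeout probability at most $\delta$ gives a mean of at least $2-4\bar\epsilon>(1+\epsilon)(2-7\bar\epsilon)$. So only $\ell$ is acceptable, and Lemma 6.1 forces $T\ge n/(784\,\delta\bar\epsilon)$. Since $\mathrm{OPT}\le2$, the claim follows. ∎

Fix $\zeta<1/2$ and $\eta$. On the problems in (a), for $\delta\ge\epsilon^2/n$, the overhead $A$ in Theorem 5.2 is polylogarithmic in $n/\epsilon$. Hence the factor $1+\eta$ in that theorem cannot be replaced by a constant below $1$. Taking $A=O(n\Lambda)$, with $n$ large and $\epsilon\to0$, shows the same for the size of $E_\eta$ in Theorem 4.3. Part (b) matches the bound following Theorem 4.4 up to the factor $\Lambda$.

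## 7 Extension to Noisy Runtimes

The $\Omega(n\,\mathrm{OPT}/(\epsilon^2\delta))$ lower bound uses tails that end abruptly. When tails decay more gradually, Algorithm 1 saves a factor of order $1/\epsilon$ for every $\delta$ under Definition 2.1 itself.

Call a problem *$\rho$-smooth*, for $\rho\in(0,1)$, if $S_i((1+\rho)t)\ge S_i(t)/2$ for all $i$ and all $t>0$. Any problem becomes $\rho$-smooth when each runtime is multiplied by an independent Pareto slowdown $Z\ge1$ with median $1+\rho$. To see this, condition on the original runtime and use $\Pr[Z>(1+\rho)t]\ge\Pr[Z>t]/2$.

**Theorem 7.1** *On a $\rho$-smooth problem, for all $\epsilon$ and $\delta$, a clean execution of Algorithm 1 returns an $(\epsilon,\delta)$-optimal configuration at every time $T\ge C\Lambda\,n\,\mathrm{OPT}/(\rho\epsilon\delta)$.*

**Proof:** Suppose $i^*$ is $(\epsilon,\delta)$-suboptimal, and drop it from the notation. Let $x=(1+\epsilon)\mathrm{OPT}$ and $\theta=(1+\rho)\theta_x$. Since $S(\theta_x)>\delta$, smoothness gives $R_\theta-x\ge\rho\theta_x\delta/2\ge\rho\delta\theta/4$. Using $V_\theta\le\theta R_\theta$,

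$$m_{i^*}(y)\le m_{i^*}(\mathrm{OPT})\le\frac{\theta}{R_\theta-\mathrm{OPT}}\cdot\frac{R_\theta}{R_\theta-\mathrm{OPT}}\le\frac4{\rho\delta}\cdot\frac2\epsilon .$$

By (2), Lemma 4.2 applies. It gives $T=O(\Lambda n\,\mathrm{OPT}/(\rho\epsilon\delta))$, a contradiction for large $C$. ∎

## 8 Conclusions

On any one problem, the factors $\epsilon^{-2}$ and $n$ in the cost of algorithm configuration are needed at only logarithmically many scales of $\delta$. When the answer may depend on $\delta$, the number of such octaves is essentially $\log_2(n/\epsilon^2)$ in the worst case. Random caps or noisy runtimes remove one factor of $1/\epsilon$ at every scale.

Our results are asymptotic. Practical use would require much smaller constants and an empirical comparison with existing methods. It also remains open whether the same savings can be combined with the capped benchmark and variance adaptivity of CapsAndRuns.

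## References

[Bousquet and Zhivotovskiy, 2021] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021. arXiv:1910.12756.

[Brandt *et al.*, 2023] J. Brandt, E. Schede, V. Bengs, B. Haddenhorst, E. Hüllermeier, and K. Tierney. AC-Band: A combinatorial bandit-based approach to algorithm configuration. In *AAAI*, 2023.

[Catoni, 2012] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4), 2012.

[Graham *et al.*, 2023] D. Graham, K. Leyton-Brown, and T. Roughgarden. Utilitarian algorithm configuration. In *NeurIPS*, 2023.

[Hutter *et al.*, 2009] F. Hutter, H. Hoos, K. Leyton-Brown, and T. Stützle. ParamILS: An automatic algorithm configuration framework. *JAIR*, 36:267–306, 2009.

[Hutter *et al.*, 2011] F. Hutter, H. Hoos, and K. Leyton-Brown. Sequential model-based optimization for general algorithm configuration. In *LION*, 2011.

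[Karnin *et al.*, 2013] Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. In *ICML*, 2013.

[Katz-Samuels and Jamieson, 2020] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. In *AISTATS*, 2020.

[Kleinberg *et al.*, 2017] R. Kleinberg, K. Leyton-Brown, and B. Lucier. Efficiency through procrastination: Approximately optimal algorithm configuration with runtime guarantees. In *IJCAI*, 2017.

[Kleinberg *et al.*, 2019] R. Kleinberg, K. Leyton-Brown, B. Lucier, and D. Graham. Procrastinating with confidence: Near-optimal, anytime, adaptive algorithm configuration. In *NeurIPS*, 2019.

[Li *et al.*, 2018] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, and A. Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR*, 18, 2018.

[Riesz, 1932] F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society*, 7, 1932.

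[Ville, 1939] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[Weisz *et al.*, 2018] G. Weisz, A. György, and C. Szepesvári. LeapsAndBounds: A method for approximately optimal algorithm configuration. In *ICML*, 2018.

[Weisz *et al.*, 2019] G. Weisz, A. György, and C. Szepesvári. CapsAndRuns: An improved method for approximately optimal algorithm configuration. In *ICML*, 2019.

[Weisz *et al.*, 2020] G. Weisz, A. György, W.-I. Lin, D. Graham, K. Leyton-Brown, C. Szepesvári, and B. Lucier. ImpatientCapsAndRuns: Approximately optimal algorithm configuration from an infinite pool. In *NeurIPS*, 2020.
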